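# Approximating the Clever Shopper's Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Clever Shopper problem of Bulteau, Hermelin, Labarre and Vialette (2018), books are bought from $m$ shops, each of which grants a discount once the amount spent there reaches a threshold. Its authors asked whether the maximum total discount $\mathrm{opt}$ can be approximated within a fixed ratio. This is impossible in general unless P = NP, but we show that it becomes possible in two settings, even with shop-dependent prices written in binary.

First, we give a 2-approximation in FPT time for the parameter $m$. This ratio is optimal unless P = NP. Second, we give a randomised polynomial-time algorithm with expected discount at least $(\mathrm{opt}-D/2)/32$, where $D$ is the sum of all discounts on offer. Assuming the Unique Games Conjecture and NP ≠ RP, this guarantee is optimal up to the factor 32, and instances with $\mathrm{opt}\ge\alpha D$ admit a fixed ratio in randomised polynomial time exactly when $\alpha>1/2$.

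For the additive Santa Claus problem, we can give the full optimal value to one eighth of the agents in polynomial time, and to half of them in time FPT in the number of agents.

## 1 Introduction

Bulteau et al. [5] defined Clever Shopper as a version of Internet Shopping [3] with threshold discounts. They showed that the minimum total cost cannot be approximated at all unless P = NP, and proposed to maximise the total discount instead. For this objective they obtained a $k$-approximation when shops sell at most $k$ books, and showed that ratios below 2 are NP-hard to achieve even with two shops. They left the existence of a fixed-ratio approximation open.

Fixed ratios are known when every shop sells every book and each book has a single price. This case is unit-supply Generalised Bin Covering. Hellwig and Souza [9] gave a 5-approximation for it, which Zhang and Zhao [15] recently improved to $2+\varepsilon$. The latter authors split any set of jointly coverable bins into two classes that can each be covered greedily. Their argument relies on all bins agreeing on the size of every item.

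With shop-dependent prices, reaching all thresholds is the decision version of the Santa Claus problem, in which goods are divided among agents with additive values so as to maximise the smallest value received. Known rounding methods fall short of the thresholds. Bezáková and Dani [2] lose up to one good per agent, and Golovin [8] gives a $1/k$ fraction of the optimum to a $1-1/k$ fraction of the agents. Such guarantees do not help a shopper, who gains nothing from a threshold that is almost reached.

Exact guarantees for part of a population do appear elsewhere. Hosseini and Searns [10] obtain them when each threshold is the agent's own maximin share. Bazgan et al. [1] prove that small approximate Pareto sets exact in half of the objectives exist. Neither result gives an algorithm for arbitrary thresholds.

In this paper we answer the question of [5]. Let $D$ be the sum of all discounts. A simple reduction excludes the ratio $m^{1-\varepsilon}$ in polynomial time unless P = NP (Proposition 1). Our main results are three algorithms, which allow arbitrary availabilities and shop-dependent prices.

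- There is a 2-approximation running in time $2^{m^{O(1)}}$ times a polynomial (Theorem 1 and Corollary 2). It matches the lower bound of [5], which holds for every $m\ge2$.
- A randomised polynomial-time algorithm collects an expected discount of at least $(\mathrm{opt}-D/2)/32$ (Theorem 2). Under the Unique Games Conjecture and NP ≠ RP, only the constant 32 can be improved (Corollary 1).
- If all thresholds can be reached together, there is a deterministic polynomial-time 8-approximation (Theorem 3).

We now fix notation. Let $B$ be a set of $n$ books and $S$ a set of $m$ shops. The set $E\subseteq B\times S$ records where each book is sold, and every book is sold somewhere. Shop $s$ charges $w_s(b)\in\mathbb N$ for book $b$. We put $w_s(b)=0$ if $(b,s)\notin E$, and $w_s(Y)=\sum_{b\in Y}w_s(b)$ for $Y\subseteq B$. Each shop has a threshold $t_s\in\mathbb N$ and a discount $d_s\in\mathbb N$. Numbers are written in binary, and $|\mathcal I|$ is the size of the instance.

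A *purchase* is a partition $X=(X_s)_{s\in S}$ of $B$ such that $s$ sells all books of $X_s$. It *reaches* $s$ if $w_s(X_s)\ge t_s$. Additional books never cancel a discount, so it is enough to construct disjoint sets $X_s$ and buy the other books anywhere.

> **Max-Discount Clever Shopper**
>
> **Input:** books $B$, shops $S$, availabilities $E$, prices, thresholds and discounts.
>
> **Task:** find a purchase that maximises the total discount of the shops it reaches.

We write $\mathrm{opt}$ for the optimal value. The definition in [5] also requires *fixed prices*, meaning that a book costs the same wherever it is sold. Our lower bounds respect this restriction, and our algorithms do not need it.

## 2 Hardness Results

We begin with the lower bounds. In all instances of this section, prices are fixed and each book is sold in two shops.

**Proposition 1.** *For every $\varepsilon>0$, Max-Discount Clever Shopper has no polynomial-time $m^{1-\varepsilon}$-approximation unless P = NP, even with unit prices and unit discounts.*

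*Proof (reduction from Independent Set).* Given a graph, create a shop for each vertex and a book for each edge, sold at price 1 by its two endpoints. Each shop has discount 1 and a threshold equal to its degree. A shop is reached exactly when it receives all its books. Hence a set of shops can be reached together if and only if it is independent. Independent Set on $m$ vertices is NP-hard to approximate within $m^{1-\varepsilon}$ [16]. ∎

The next bound depends on the share of $D$ that can be collected. We abbreviate the Unique Games Conjecture to UGC.

**Proposition 2.** *Let $\alpha\in[1/2,1]$ be rational and let $\varepsilon>0$. Under the UGC, it is NP-hard to distinguish $\mathrm{opt}\ge\alpha D$ from $\mathrm{opt}\le(\alpha-1/2+\varepsilon)D$. For $\alpha=1$, this holds with $\varepsilon=0$ and without the UGC.*

*Proof (reduction from Partition and Independent Set).* The case $\alpha=1$ is due to [5]. The numbers of a Partition instance with sum $2t$ become books sold by two shops with threshold $t$ and equal discounts. Both shops can be reached in a yes-instance, and at most one in a no-instance.

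Let $\alpha<1$, and fix a rational $\delta$ with $0<\delta<\min\{\varepsilon/2,1-\alpha\}$. Khot and Regev [11] proved that, under the UGC, it is NP-hard to tell whether a vertex-weighted graph of total weight 1 has an independent set of weight at least $1/2-\delta$, or none of weight more than $\delta$.

Reduce one Sat formula both to this problem and to Partition. Apply the construction of Proposition 1 to the graph, with discounts proportional to the vertex weights and summing to $2-2\alpha-2\delta$. Give the two Partition shops a total discount of $2\alpha-1+2\delta$. Take the disjoint union, which has $D=1$ before scaling to integers.

If the formula is satisfiable, then
$$\mathrm{opt}\ge(\tfrac12-\delta)(2-2\alpha-2\delta)+2\alpha-1+2\delta\ge\alpha .$$
Otherwise, $\mathrm{opt}\le\delta+(\alpha-\frac12+\delta)\le\alpha-\frac12+\varepsilon$. ∎

**Corollary 1.** *Assume the UGC and NP ≠ RP. Fix a rational $\alpha$, and consider randomised polynomial-time algorithms on instances with $\mathrm{opt}\ge\alpha D$. If $1/2<\alpha\le1$, none achieves a ratio below $2\alpha/(2\alpha-1)$ in expectation. If $\alpha\le1/2$, none achieves a fixed ratio.*

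*Proof.* It suffices to treat $\alpha\ge1/2$. For some $\varepsilon>0$, such an algorithm would collect at least $(\alpha-1/2+2\varepsilon)D$ in expectation whenever $\mathrm{opt}\ge\alpha D$. It never collects more than $D$, so it would exceed $(\alpha-1/2+\varepsilon)D$ with probability at least $\varepsilon$. This separates the two cases of Proposition 2 with one-sided error. ∎

## 3 Positive Results

We now show that, in FPT time for the parameter $m$, no loss beyond the factor 2 caused by Partition is necessary.

**Theorem 1.** *Given a set $T$ of shops, a deterministic algorithm running in time $2^{O(m^{13}\log m)}|\mathcal I|^{O(1)}$ either correctly reports that no purchase reaches all of $T$, or finds two purchases such that each shop of $T$ is reached by at least one of them.*

The algorithm searches for a purchase in which every unreached shop could make up its shortfall with books taken from a single other shop. These dependencies form a digraph, which we would like to 2-colour. The first lemma deals with its odd cycles.

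**Lemma 1.** *Let $X$ be a purchase, let $U$ be the set of shops it does not reach, and let $\delta_s=t_s-w_s(X_s)$ for $s\in U$. Suppose that each $s\in U$ is given a shop $\pi(s)\ne s$ and sets $P_s\subseteq R_s\subseteq X_{\pi(s)}$ such that:*

1. *the sets $R_s$ are pairwise disjoint, and $w_s(P_s)\ge\delta_s$ for every $s\in U$;*
2. *every directed cycle formed by the arcs $(s,\pi(s))$ contains a* cheap *arc, that is, an arc $(s,s')$ with $w_{s'}(R_{s'})\ge\delta_{s'}+w_{s'}(P_s)$.*

*Then two purchases that together reach every shop can be found in polynomial time.*

*Proof.* All out-degrees are at most 1, so each component of the digraph contains at most one cycle. Mark one cheap arc on each odd cycle. We can then 2-colour the shops so that marked arcs join equal colours and all other arcs join different colours.

For each colour, build a purchase from $X$ as follows. Every $s\in U$ of that colour takes $P_s$ from $\pi(s)$ if its outgoing arc is marked, and takes $R_s$ otherwise.

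Let $s'$ be a shop of that colour. If no marked arc enters $s'$, it loses no book, and it gains at least $\delta_{s'}$ if $s'\in U$. If a marked arc $(s,s')$ enters it, then it loses only $P_s$. In that case its own arc is unmarked, so it gains $R_{s'}$, which is enough because $(s,s')$ is cheap. ∎

*Proof of Theorem 1.* Discard the shops outside $T$ and the books that only they sell. We may then assume $T=S$ and $m\ge2$. Set
$$\varepsilon=\frac1{20m^5},\qquad p=\frac{2m}{\varepsilon},\qquad q=\frac p\varepsilon .$$

**The search tree.** A node consists of a set $F\subseteq E$ of *allowed* pairs and, for each shop, a list of books called its *tokens*. At the root, $F=E$ and all lists are empty. A shop is *open* if it has fewer than $m(p+q)$ tokens.

Let $\mathcal P(F)$ be the polytope of vectors $x\ge0$ supported on $F$ that satisfy
$$\sum_s x_{s,b}=1\quad(b\in B),\qquad\sum_b w_s(b)\,x_{s,b}\ge t_s\quad(s\in S).$$
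On entering a node we *clean* $F$: as long as some allowed pair $(b,s)$ has $x_{s,b}<1$ throughout $\mathcal P(F)$, we delete it. This takes polynomially many linear programs. If the polytope is or becomes empty, the node is abandoned.

After cleaning, a book is *free* if it is allowed in at least two shops. Let $M_s$ be the largest value of $w_s(b)$ over the free books allowed in $s$, or 0 if there is none. This number never increases along a branch.

Compute a vertex $z$ of $\mathcal P(F)$. It has at most $n+m$ positive coordinates, so, as in [12], it splits at most $m$ books between shops. For each $s$, let $h_s$ be a book maximising $w_s(b)$ among the free books allowed in $s$ with $z_{s,b}=0$, if there is one. The split books and the books $h_s$ are *critical*. There are at most $2m$ of them, and all are free.

The node has one child for each triple $(s,b,s')$ such that

- $s$ is open and $s'\ne s$;
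- $b$ is critical and allowed in both $s$ and $s'$;
- $w_s(b)\ge\varepsilon M_s$.

In this child, $b$ is allowed only in $s'$ and is appended to the tokens of $s$. A token thus records a book that $s$ has lost to another shop. Tokens are no longer free, so no book becomes a token twice.

At every node we also try each of the at most $m^{2m}$ ways to place the critical books in allowed shops, with the other books placed as in $z$. For each resulting purchase $X$, we attempt the polynomial-time construction of $\pi$, $R_s$ and $P_s$ given below. If the hypotheses of Lemma 1 hold, we output its two purchases. If every attempt fails, we report that no purchase reaches all shops.

The tree has degree at most $2m^3$ and depth at most $m^2(p+q)=O(m^{13})$, which gives the running time. It remains to show that some attempt succeeds when a purchase $X^*$ reaches all shops.

**A node where the attempt succeeds.** Call a node *consistent* if it allows every pair used by $X^*$. The root is consistent, and cleaning preserves consistency. Descend through consistent children until there is none. Unless stated otherwise, all notation now refers to this last node.

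Let $X$ be the purchase that places the critical books as in $X^*$ and the others as in $z$. Since there is no consistent child, the following holds.

> $(*)$ If $s$ is open, then $X_s$ contains every critical book $b$ allowed in $s$ with $w_s(b)\ge\varepsilon M_s$.

Define $U$ and $\delta_s$ as in Lemma 1. In passing from $z$ to $X$, a shop loses parts of at most $2m$ critical books. It therefore loses a value of at most $2mM_s$, and by $(*)$ at most $2m\varepsilon M_s$ if it is open. Hence, for $s\in U$,
$$\delta_s\le2mM_s,\qquad\text{and}\qquad\delta_s\le2m\varepsilon M_s\ \text{ if $s$ is open}.\tag{1}$$
In particular, $M_s>0$.

Say that a book is *missing* for $s$ if it is allowed in $s$ but does not belong to $X_s$. Such a book is free. We claim that
$$w_s(b)\le2m\varepsilon M_s\quad\text{whenever $s\in U$ is open and $b$ is missing for $s$.}\tag{2}$$
If $b$ is critical, this follows from $(*)$. Otherwise $z_{s,b}=0$, so $w_s(b)\le w_s(h_s)$. If $w_s(h_s)$ exceeded $2m\varepsilon M_s$, then $(*)$ would give $h_s\in X_s$. This gain would outweigh all losses of $s$, contradicting $s\in U$. This proves (2).

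**A second fractional solution.** For each shop $s$ with $M_s>0$, pick a free book $b_s$ allowed in $s$ with $w_s(b_s)=M_s$. Because $F$ is clean, some $x^s\in\mathcal P(F)$ gives all of $b_s$ to another shop. For the remaining shops let $x^s=z$. Let $\bar x\in\mathcal P(F)$ be the average of these $m$ points. For $s\in U$, define
$$G_s=\sum_{b\notin X_s}\bar x_{s,b}\,w_s(b),\qquad\mu_s=2m^2\varepsilon\,G_s=\frac{G_s}{10m^3}.$$
The point $\bar x$ meets the threshold of $s$ and $X$ does not, so
$$G_s>\sum_{b\in X_s}(1-\bar x_{s,b})\,w_s(b)\ge0.\tag{3}$$

Call $s\in U$ *fine* if $\delta_s\le\mu_s$ and $w_s(b)\le\mu_s$ for every book $b$ missing for $s$. Call it *coarse* otherwise.

Suppose that $s\in U$ is open. Since $2m\varepsilon<1$, inequality (2) forces $b_s\in X_s$. As $\bar x_{s,b_s}\le1-1/m$, inequality (3) gives $G_s\ge M_s/m$, that is, $\mu_s\ge2m\varepsilon M_s$. By (1) and (2), $s$ is fine. By (1), any $s\in U$ with $\mu_s\ge2mM_s$ is fine as well. Therefore
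$$\text{every coarse shop $s$ has $m(p+q)$ tokens and satisfies }\mu_s<2mM_s.\tag{4}$$

**The sets of a fine shop.** For a fine shop $s$, choose $s'=\pi(s)\ne s$ such that the books of $X_{s'}$ contribute at least $G_s/m$ to $G_s$. Let $Q_s$ be the set of books $b\in X_{s'}$ with $\bar x_{s,b}>0$. If $s'\in U$, keep in $Q_s$ only the books that satisfy
$$\frac{w_{s'}(b)}{G_{s'}}\le2m\,\frac{w_s(b)}{G_s}.\tag{5}$$
Since $\bar x_{s,b}\le1-\bar x_{s',b}$, inequality (3) for $s'$ shows that the discarded books contribute at most
$$\frac{G_s}{2mG_{s'}}\sum_{b\in X_{s'}}\bar x_{s,b}\,w_{s'}(b)\le\frac{G_s}{2m}$$
to $G_s$. Hence $w_s(Q_s)\ge G_s/(2m)=5m^2\mu_s$. Every book of $Q_s$ is missing for $s$, so it costs at most $\mu_s$ there.

To obtain disjoint sets, let the fine shops take turns in a fixed cyclic order. On its turn, $s$ takes the remaining book of $Q_s$ with the largest $w_s$, if any. Let $R_s$ be the set it collects. Fewer than $km$ books are taken before its $k$th turn, so its $k$th pick costs at least as much as the $km$th most expensive book of $Q_s$, whenever that book exists. Summing over $k$ gives
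$$w_s(R_s)\ge\frac{w_s(Q_s)-m\mu_s}{m}\ge(5m-1)\mu_s\ge\delta_s+4m\mu_s.\tag{6}$$

Let $P_s$ be an inclusion-minimal subset of $R_s$ with $w_s(P_s)\ge\mu_s$. Then $\delta_s\le w_s(P_s)\le2\mu_s$, and (5) yields
$$w_{s'}(P_s)\le4m\mu_{s'}\qquad\text{if }s'=\pi(s)\in U.\tag{7}$$

**The sets of a coarse shop.** The tokens of a coarse shop $s$ all lie outside $X_s$. By (4), some shop $\pi(s)\neq s$ holds $p+q$ of them in $X$. Let $R_s$ consist of $p+q$ such tokens, and let $P_s$ consist of the $p$ most recent among them. Each token costs at least $\varepsilon M_s$ in $s$, so $w_s(P_s)\ge2mM_s\ge\delta_s$.

Let $v_s$ be the node at which the branch selected the earliest token of $P_s$, and let $\widehat M_s\ge M_s$ be the value of $M_s$ at $v_s$. Each of the $q$ older tokens in $R_s$ costs at least $\varepsilon\widehat M_s$ in $s$. Hence
$$w_s(R_s)\ge\delta_s+p\widehat M_s.\tag{8}$$

**Applying Lemma 1.** The sets $R_s$ of fine shops consist of free books, and those of coarse shops consist of their own tokens. All these sets are thus pairwise disjoint, and condition 1 holds.

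For condition 2, suppose first that a cycle contains a fine shop $s$, and let $s'=\pi(s)$. If $s'$ is fine, then $(s,s')$ is cheap by (6) and (7). If $s'$ is coarse, then (7) and (4) give
$$w_{s'}(P_s)\le8m^2M_{s'}\le p\widehat M_{s'},$$
and the arc is cheap by (8).

Suppose now that all shops on the cycle are coarse. Choose $s$ on it with $v_s$ as deep as possible, and let $s'=\pi(s)$. The $p$ books of $P_s$ were free and allowed in $s'$ at $v_s$. The same was then true at $v_{s'}$, which is no deeper. Hence $w_{s'}(P_s)\le p\widehat M_{s'}$, and $(s,s')$ is cheap by (8). ∎

**Corollary 2.** *Max-Discount Clever Shopper has a 2-approximation running in time $2^{O(m^{13}\log m)}|\mathcal I|^{O(1)}$. Unless P = NP, no smaller ratio is achievable in polynomial time for any fixed $m\ge2$.*

*Proof.* Apply Theorem 1 to every $T\subseteq S$ and keep the best purchase found. When $T$ is the set reached by an optimal purchase, one of the two outputs collects at least $\mathrm{opt}/2$. The lower bound is the two-shop reduction of [5] recalled in Proposition 2. ∎

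The same algorithm approximates the shopper's bill when discounts are a bounded fraction of the thresholds.

**Corollary 3.** *Fix a rational $\rho\in(0,1)$. If prices are fixed and $d_s\le\rho t_s$ for every shop, the minimum total cost can be approximated within $(2-\rho)/(2-2\rho)$ in FPT time for the parameter $m$. This ratio is optimal unless P = NP.*

*Proof.* Let $W$ be the total price of the books, so that $\mathrm{opt}\le\rho W$. Corollary 2 gives the ratio $(W-\mathrm{opt}/2)/(W-\mathrm{opt})\le(2-\rho)/(2-2\rho)$. In the Partition instance with both discounts equal to $\rho t$, the minimum cost is $(2-2\rho)t$ for a yes-instance and at least $(2-\rho)t$ for a no-instance. ∎

## 4 Approximations

We now let the number of shops be arbitrary and require polynomial time. For Independent Set, the linear program of Nemhauser and Trotter [13] yields a large solution whenever the optimum is well above half of the total weight. We show that this behaviour extends to arbitrary prices and thresholds.

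Our relaxation uses the knapsack-cover inequalities of Carr et al. [6]. It has variables $y_s\in[0,1]$ and $x_{s,b}\ge0$, with $x_{s,b}=0$ for $(b,s)\notin E$, and constraints $\sum_sx_{s,b}\le1$ for all books $b$. We call all of these the *basic* constraints. For every shop $s$ and every $A\subseteq B$ with $w_s(A)<t_s$, we add
$$\sum_{b\notin A}c_{s,b}^A\,x_{s,b}\ge y_s,\qquad\text{where }c_{s,b}^A=\min\Big\{1,\frac{w_s(b)}{t_s-w_s(A)}\Big\}.\tag{9}$$
A set $Y\subseteq B\setminus A$ satisfies $\sum_{b\in Y}c^A_{s,b}\ge1$ if and only if $w_s(A\cup Y)\ge t_s$. In particular, every purchase satisfies (9) when $y$ indicates the shops it reaches.

Following [6], we enforce only the inequalities that the rounding uses.

**Lemma 2.** *Fix a polynomial-time rule that associates sets $A_s\subseteq B$ with any point $(x,y)$, and let a list of further linear constraints be given. In polynomial time, one can either certify that no purchase satisfies the further constraints, or find a point that satisfies them, the basic constraints, and (9) for each pair $(s,A_s)$ with $w_s(A_s)<t_s$.*

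*Proof.* Run the ellipsoid method on the full system. At each query point, check the basic constraints, the further constraints, and the at most $m$ inequalities selected by the rule. Return a violated one if there is one, and otherwise stop with this point. If we never stop, every answer was a valid separating inequality, and the method concludes in polynomial time that the full system is infeasible. ∎

The next algorithm lets a few random shops request many more books than the relaxation gives them, and then settles conflicts book by book. This follows the general pattern of contention resolution [7]. The order of priority is chosen to protect the shops that can afford to lose the least.

**Theorem 2.** *A randomised polynomial-time algorithm finds a purchase with expected total discount at least $(\mathrm{opt}-D/2)/32$.*

*Proof.* Given $(x,y)$, define
$$\sigma_s=\tfrac25\max\{0,y_s-\tfrac12\},\qquad\tau_s=\frac{1+\sigma_s}2,\qquad A_s=\{b:x_{s,b}>\tau_s\}.$$
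Apply Lemma 2 with the further constraint $\sum_sd_sy_s\ge K$. It returns a point for every integer $K\le\mathrm{opt}$, so binary search gives a point with $\sum_sd_sy_s\ge\mathrm{opt}$. We round this point as follows, making all random choices independently.

1. Each shop $s$ becomes *active* with probability $\sigma_s/4$.
2. Each active shop $s$ *requests* each book $b$ with probability $\min\{1,x_{s,b}/\sigma_s\}$.
3. Each requested book goes to a requesting shop with the highest *score* $x_{s,b}-\sigma_s$.

Overall, shop $s$ requests $b$ with probability $\frac14\min\{\sigma_s,x_{s,b}\}$.

Fix a shop $s$ with $y_s>1/2$. We show that, once active, it is reached with probability at least $8/25$. We drop the index $s$ from $\sigma$, $\tau$, $y$, $A$ and $x_b$, and note that $\sigma\le1/5$ and $y=\tau+2\sigma$. A *rival* for $b$ is another shop whose score for $b$ is at least that of $s$.

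**Books in $A$.** If $b\in A$, then $x_b-\sigma>1-x_b$, so there is no rival for $b$. Since also $x_b>\sigma$, the shop requests and receives all of $A$ whenever it is active. If $w_s(A)\ge t_s$ we are done. Otherwise, write $c_b=c^A_{s,b}$ and call it the *weight* of $b$. The shop needs books of total weight at least 1 outside $A$.

**Books outside $A$.** For $b\notin A$, let $\ell_b$ be the probability that some rival requests $b$. This event is independent of the random choices of $s$, and a union bound gives $\ell_b\le1/4$.

Call $b\notin A$ *major* if $x_b\ge\sigma$, and *minor* otherwise. Each rival $s'$ for a major book satisfies $\sigma_{s'}\le x_{s',b}-(x_b-\sigma)$. If there is at least one rival, summing these inequalities gives
$$\sum_{\text{rivals }s'}\sigma_{s'}\le(1-x_b)-(x_b-\sigma)=2(\tau-x_b).$$
This bound also holds when there is no rival, because $x_b\le\tau$. Thus $\ell_b\le(\tau-x_b)/2$ for major books, and
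$$1-2\ell_b\ge1-\tau+x_b\ge\frac{x_b}\tau\quad(b\text{ major}),\qquad1-2\ell_b\ge\frac12\quad(b\text{ minor}).\tag{10}$$

**The requests usually suffice.** Condition on $s$ being active, and let $L$ be the set of books outside $A$ that it requests. Call $L$ *good* if
$$\sum_{b\in L}c_b(1-2\ell_b)\ge1 .$$
The set $L$ contains all major books. Let $H=\sum_{b\text{ major}}c_bx_b$, let $Y$ be the total weight of the minor books in $L$, and let $\nu=\mathbb E[Y]$. Inequality (9) reads $H+\sigma\nu\ge\tau+2\sigma$. By (10), $L$ is good if $H/\tau+Y/2\ge1$, and hence whenever
$$Y\ge\frac{2\sigma}\tau(\nu-2).$$

This always holds if $\nu\le2$. If $\nu>2$, then since $2\sigma/\tau\le2/3$, it is enough that $Y\ge\nu-\lambda$ with $\lambda=(\nu+4)/3$. The variable $Y$ is a sum of independent terms in $[0,1]$, so its variance is at most $\nu$. Moreover, $\lambda^2\ge16\nu/9$. Cantelli's inequality now gives
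$$\Pr[Y<\nu-\lambda]\le\frac{\nu}{\nu+\lambda^2}\le\frac9{25}.$$
So $L$ is good with probability at least $16/25$.

**Good requests usually survive.** Condition further on a good set $L$, and let $C$ be its weight. The expected weight of the books of $L$ lost to rivals is at most $\sum_{b\in L}c_b\ell_b\le(C-1)/2$. By Markov's inequality, the loss is at most $C-1$ with probability at least $1/2$. In that case $s$ is reached.

Altogether, $s$ is reached with probability at least
$$\frac{\sigma_s}4\cdot\frac8{25}=\frac4{125}\Big(y_s-\frac12\Big)\ge\frac1{32}\Big(y_s-\frac12\Big).$$
The last bound holds trivially for shops with $y_s\le1/2$. Multiplying by $d_s$ and summing over all shops proves the theorem. ∎

If $\mathrm{opt}\ge\alpha D$, then $\mathrm{opt}-D/2\ge\frac{2\alpha-1}{2\alpha}\,\mathrm{opt}$. Together with Corollary 1, this locates the boundary of fixed-ratio approximability.

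**Corollary 4.** *For rational $\alpha\in(1/2,1]$, instances with $\mathrm{opt}\ge\alpha D$ can be approximated in randomised polynomial time within $32\cdot\frac{2\alpha}{2\alpha-1}$ in expectation. Assuming the UGC and NP ≠ RP, this is optimal up to the factor 32, and no fixed ratio is possible for $\alpha\le1/2$.*

For $\alpha=1$, a different rounding gives a better constant and needs no random bits. It relies on the slot construction of Shmoys and Tardos [14], in the form used for random allocations by Budish et al. [4]. We include the short proof.

**Lemma 3.** *Let $z\ge0$ satisfy $\sum_sz_{s,b}\le1$ for all $b$, and let $c_{s,b}\in[0,1]$. In polynomial time, one can list a distribution over families of disjoint sets $(Y_s)$ such that $\Pr[b\in Y_s]=z_{s,b}$ and, for each $s$, any two possible values of $\sum_{b\in Y_s}c_{s,b}$ differ by at most 1.*

*Proof.* For each shop, sort the books by non-increasing $c_{s,b}$ and pour the amounts $z_{s,b}$, in this order, into slots of capacity 1. The result is a fractional matching between books and slots. Write it as a convex combination of polynomially many matchings. Each of them covers every full slot.

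The total received by a shop is at most the sum, over its slots, of the largest coefficient in the slot. It is at least the sum, over its full slots, of the smallest coefficient. The smallest coefficient in a slot is no less than the largest in the next one, so the two sums differ by at most 1. ∎

**Theorem 3.** *Given a set $T$ of shops, a deterministic polynomial-time algorithm either correctly reports that no purchase reaches all of $T$, or lists a distribution over purchases that reaches each shop of $T$ with probability at least $1/8$. Consequently, Max-Discount Clever Shopper has an 8-approximation in polynomial time when all shops can be reached together, and in time $2^m|\mathcal I|^{O(1)}$ in general.*

*Proof.* We may assume $T=S$. Apply Lemma 2 with the further constraints $y_s=1$ and the sets $A_s=\{b:x_{s,b}>1/2\}$. These sets are pairwise disjoint.

For each shop with $w_s(A_s)<t_s$, put $c_{s,b}=c^{A_s}_{s,b}$ for $b\notin A_s$. By (9), we can choose numbers $0\le r_{s,b}\le2x_{s,b}\le1$ for $b\notin A_s$ such that $\sum_{b\notin A_s}c_{s,b}r_{s,b}=2$. Set all other $c_{s,b}$ and $r_{s,b}$ to 0.

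Activate each shop with probability $1/4$, pairwise independently, using a sample space of polynomial size. Every active shop receives its set $A_s$. Let $N_b$ be the sum of $r_{s,b}$ over the active shops. For each book $b$ that is still unassigned and each active shop $s$, put
$$z_{s,b}=\frac{r_{s,b}}{\max\{1,N_b\}},$$
and let all other entries of $z$ be 0. Distribute the unassigned books by Lemma 3.

A shop with $w_s(A_s)\ge t_s$ is reached whenever it is active. Fix any other shop $s$ and condition on its being active. We claim that $\mathbb E[z_{s,b}]\ge\frac34r_{s,b}$ for every $b\notin A_s$.

If $b\in A_{s'}$ for some $s'$, then $N_b<1$, and $b$ is unassigned with probability $3/4$. The claim follows in this case. Otherwise $b$ is always unassigned. Writing $r=r_{s,b}$, we have $r\le1$ and $r\le N_b\le2$. Therefore
$$\frac1{\max\{1,N_b\}}\ge\frac{2-N_b}{2-r},\qquad\mathbb E[N_b]\le r+\frac{2-r}4,$$
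where the first inequality uses $1/N_b\ge2-N_b$ when $N_b>1$. Together these prove the claim.

Thus $Z=\sum_bc_{s,b}z_{s,b}$ satisfies $Z\le2$ and $\mathbb E[Z]\ge3/2$. Now fix the active set, and let $V=\sum_{b\in Y_s}c_{s,b}$, which has mean $Z$. We have $\Pr[V\ge1]\ge Z-1$. This is clear if $V\ge1$ always holds. Otherwise Lemma 3 implies that $V<2$ always holds, and then $Z\le1+\Pr[V\ge1]$.

Hence $s$ is reached with probability at least $\frac14(\frac32-1)=\frac18$. For the consequences, take the best purchase in the distribution, trying all sets $T$ in the general case. ∎

Finally, we view shops as agents and books as goods.

**Corollary 5.** *Consider a Santa Claus instance with $m$ agents, arbitrary non-negative integer additive values, and optimum $t^*$. One can give a value of at least $t^*$ to at least $m/8$ agents in polynomial time, and to at least $m/2$ agents in FPT time for the parameter $m$. Unless P = NP, the fraction $1/2$ cannot be increased within either time bound.*

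*Proof.* Give all agents a common threshold $t$. The algorithms of Theorems 3 and 1 succeed for every $t\le t^*$, so binary search finds some $t\ge t^*$ for which they succeed. The lower bound follows from Partition with two agents. ∎

## 5 Conclusion

The question of Bulteau et al. has a negative answer in general, unless P = NP. It has a positive answer, with the optimal ratio 2, in FPT time for the number of shops. It also has a positive answer in randomised polynomial time when a fixed fraction greater than $1/2$ of the offered discount is attainable. Under the UGC and NP ≠ RP, this fraction cannot be lowered.

We have not determined the best constants in polynomial time. When all shops can be reached together, the best ratio lies between 2 and 8, assuming P ≠ NP. It would be interesting to know whether $\mathrm{opt}-D/2$ can always be collected in polynomial time. This would match Proposition 2 for every $\alpha$, and would reduce the running time of Corollary 2 to $2^m|\mathcal I|^{O(1)}$.

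## References

1. C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? arXiv:2305.15142, 2023.
2. I. Bezáková, V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges* 5(3), 2005.
3. J. Blazewicz, M. Y. Kovalyov, J. Musial, A. P. Urbanski, A. Wojciechowski. Internet shopping optimization problem. *Int. J. Appl. Math. Comput. Sci.* 20(2), 2010.
4. E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103(2), 2013.
5. L. Bulteau, D. Hermelin, A. Labarre, S. Vialette. The Clever Shopper problem. arXiv:1802.07944, 2018.
6. R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
7. C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43(6), 2014.
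8. D. Golovin. Max-min fair allocation of indivisible goods. Technical report CMU-CS-05-144, 2005.
9. M. Hellwig, A. Souza. Approximation algorithms for variable-sized and generalized bin covering. arXiv:1109.3544, 2011.
10. H. Hosseini, A. Searns. Guaranteeing maximin shares: Some agents left behind. *IJCAI*, 2021.
11. S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74(3), 2008.
12. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.
13. G. L. Nemhauser, L. E. Trotter. Vertex packings: Structural properties and algorithms. *Math. Program.* 8, 1975.
14. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.
15. G. Zhang, Y. Zhao. Better approximation algorithms for the unit-supply generalized bin covering problem. arXiv:2612.30992, 2026.
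16. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
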